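# Limits of Matching a Fixed Number of Correlated Graphs with Arbitrary Edge Distributions on Polynomial-Size Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of matching $m$ correlated Erdős–Rényi graphs on $n$ vertices is considered. The number $m$ is fixed, each edge takes one of $n^{O(1)}$ attributes, and the joint distribution of the $m$ attributes is otherwise arbitrary and may depend on $n$. Shirani, Garg and Erkip gave a sufficient condition for matching all but a vanishing fraction of the vertices. We determine how far such a condition can be improved.

The conditional entropy of the hidden alignment is shown to equal, up to $o(n\log n)$, the expected value of a maximization in which every vertex chooses a partition of the $m$ graphs. Matching is impossible unless this value is $o(n\log n)$. It is possible if the value is $o(n\log n)$ after some fixed, arbitrarily small fraction of the attributes is erased at random. When the information densities are bounded above by $o(\log n)$, the threshold is $nJ=2\log n$, where $J$ is the shared information of the edge distribution. In general $J$ does not give the threshold: we construct three graphs whose threshold is set by the number of components of a sparse random graph.

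## I. Introduction

The same individuals often appear in several anonymized networks. An attacker who holds all of these networks may be able to identify the individuals even when no two networks suffice. Assessing this risk requires knowing how much uncertainty about the vertex correspondence remains once the whole collection is observed.

Shirani, Garg and Erkip [1] studied this question for graphs with non-binary edge attributes and a general joint edge distribution. They classified incorrect labelings by assigning to each vertex a partition of the set of graphs, and bounded the probability that such a labeling looks typical. The dependence created by the permutations makes their bound lossy. Their sufficient condition [1, Theorem 8] divides the relevant divergences by $2(b_m-1)(m(m-1)+1)$, where $b_m$ is the Bell number. This equals $56$ for three graphs. Their converse [1, Theorem 9] is stated for pairs.

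Sharp results have since been obtained for particular distributions. For two graphs, Wu, Xu and Yu [2] found the thresholds for Gaussian weights and for dense binary graphs. For sparse binary pairs, Ding and Du [3] and Du [4] showed that recovery is governed by dense subgraphs of the intersection graph, and Vassaux [5] extended this picture to sparse inhomogeneous models. Huang and Yang [6] weighted edges by information density in a detection problem.

For more than two graphs, the exact recovery threshold is known for subsampled graphs of logarithmic degree [7], [8], and further converses appear in [9]. Vassaux and Massoulié [10] found the threshold for equicorrelated Gaussian weights; see [11] for a growing number of graphs. For sparse graphs, [10] proves a converse and observes that the cycle decomposition behind the two-graph achievability proofs is no longer available. For databases with independent rows, Wang and Hu [12] showed that almost exact matching is governed by the shared information of [13], [14]. To our knowledge, no result covering general edge distributions was known to be sharp for three or more graphs.

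For fixed $m$ and polynomially many attributes, the contributions of this work are as follows:

- We determine the conditional entropy of the alignment up to $o(n\log n)$, with no assumption on sparsity, symmetry or strength of correlation (Theorem 1).
- We derive sufficient and necessary conditions for successful matching which differ only by an arbitrarily small erasure probability (Theorems 2 and 3).
- When the information densities are bounded above by $o(\log n)$, we show that the threshold is given by the shared information, with constant $2$ for every $m$ (Corollary 2).
- We compute the threshold of a three-graph model with four attributes. It agrees with the shared information bound exactly when an associated random graph has no giant component (Theorem 4).

Sections II and III give the notation and the model. Section IV develops the tools. Sections V and VI contain the achievability and converse results, Section VII the three-graph model, and Section VIII the conclusion. The longer proofs are in the appendices.

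## II. Notation

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $z^+=\max(z,0)$. The set $[m]$ has $b_m$ partitions. A partition $\mathcal P$ has $|\mathcal P|$ blocks, and $\mathcal P\wedge\mathcal Q$ is the coarsest common refinement of $\mathcal P$ and $\mathcal Q$. Implied constants may depend on any parameter that is fixed before $n\to\infty$.

We use two standard inequalities. The first is the Donsker–Varadhan inequality. For discrete random variables $V,Z$, a conditional distribution $Q$, and a function $f\ge0$ with $f(V,Z)>0$ almost surely,
$$\mathbb E\log f(V,Z)\le \mathbb E\,D\big(P_{Z|V}\,\|\,Q(\cdot|V)\big)+\mathbb E\log\sum_zQ(z|V)f(V,z).\tag{1}$$
In particular, if $X=(X_e)$ is i.i.d. with law $P$ and the functions $F_e$ are determined by $V$, then
$$\mathbb E\sum_eF_e(X_e)\le I(V;X)+\mathbb E\sum_e\log\sum_xP(x)\,\mathrm e^{F_e(x)}.\tag{2}$$
The second is Finner's inequality [15]. If $f_1,f_2,\dots\ge0$ are functions of independent variables, and each variable enters at most $k$ of them, then
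$$\mathbb E\prod_jf_j\le\prod_j\big(\mathbb Ef_j^k\big)^{1/k}.\tag{3}$$

## III. Problem Formulation

Fix $m\ge2$ and $\kappa\ge1$. Throughout, $P=P^{(n)}$ is a known distribution on $[l]^m$ with $l\le n^\kappa$.

**Definition 1 (Correlated Collection).** The vectors $X_e=(X_e^1,\dots,X_e^m)$, indexed by the unordered pairs $e\subset[n]$, are i.i.d. with law $P$. The permutations $\pi_1,\dots,\pi_m$ of $[n]$ are uniform, mutually independent, and independent of $X$. The observation is $G=(G^1,\dots,G^m)$, where $G^i_{\pi_i(e)}=X^i_e$.

**Definition 2 (Alignment).** A *tuple* $o\in[n]^m$ selects one position in each graph. An *alignment* is a set of $n$ tuples which uses every position of every graph once. The true alignment is $\mathcal A=\{(\pi_1(v),\dots,\pi_m(v)):v\in[n]\}$, and $H(\mathcal A|G)$ is the *equivocation*. The sequence $P^{(n)}$ is *achievable* if some strategy outputs, from $G$, an alignment $\hat{\mathcal A}$ with $\mathbb E|\mathcal A\setminus\hat{\mathcal A}|=o(n)$.

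This is the problem of [1, Section VII]. There the first graph is labeled, which makes no difference because $\pi_1$ is independent of $(\mathcal A,G)$.

For a partition $\mathcal P$, let $P_{\mathcal P}=\prod_{B\in\mathcal P}P_B$ be the product of the block marginals, and put
$$L_{\mathcal P}=P/P_{\mathcal P},\qquad \imath_{\mathcal P}=\log L_{\mathcal P},\qquad D_{\mathcal P}=D(P\|P_{\mathcal P}),$$
with $0/0=0$. We call $\imath_{\mathcal P}$ an *information density*. The identity $D_{\mathcal P\wedge\mathcal Q}=D_{\mathcal P}+\sum_{B\in\mathcal P}D(P_B\|(P_{\mathcal Q})_B)$ and data processing give
$$\max(D_{\mathcal P},D_{\mathcal Q})\le D_{\mathcal P\wedge\mathcal Q}\le D_{\mathcal P}+mD_{\mathcal Q}.\tag{4}$$

**Definition 3 (Profile).** A *profile* $\phi$ assigns a partition $\phi_v$ of $[m]$ to each vertex $v$. For $e=\{u,v\}$ put $\phi_e=\phi_u\wedge\phi_v$. Define
$$r(\phi)=\sum_v(|\phi_v|-1),\qquad \imath(\phi)=\sum_e\imath_{\phi_e}(X_e),\qquad \Phi(\phi)=r(\phi)\log n-\imath(\phi),$$
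$$\Psi_n(P)=\frac{\mathbb E\max_\phi\Phi(\phi)}{n\log n}.$$

A profile cuts each true tuple into pieces. There are about $n^{r(\phi)}$ ways to reassemble the pieces, and $\imath(\phi)$ is the log-likelihood lost by cutting. The profile that cuts nothing has $\Phi=0$, so $\Psi_n\ge0$.

**Definition 4 (Erasure).** For $\delta\in(0,1]$, the collection $G^\delta$ is obtained by replacing each attribute of each graph, independently with probability $\delta$, by a new symbol. Its edge distribution is $P^\delta$.

The erasure probabilities cancel in $L_{\mathcal P}$. Hence the information densities of $P^\delta$ are those of the marginal of $P$ on the visible coordinates.

## IV. Permutations of Correlated Collections

This section bounds the likelihood that an incorrect alignment can attain. We use the following terms.

An *edge* of an alignment $a$ is a pair $t=\{o,o'\}$ of its tuples. Its value is $G(t)=(G^i_{\{o_i,o_i'\}})_{i\in[m]}$, and its *sources* are the pairs $\pi_i^{-1}\{o_i,o_i'\}$, $i\in[m]$. Every pair is a source of at most $m$ edges of $a$. The posterior probability of $a$ is proportional to $\prod_tP(G(t))$.

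A *link* is a pair of positions in two different graphs. An alignment *contains* the link if both positions lie in one of its tuples. For a profile $\phi$, let $\Lambda(\phi)$ be the set of links joining $\pi_i(v)$ to $\pi_j(v)$, over all $v$ and all distinct $i,j$ in a common block of $\phi_v$. The *agreement profile* of $a$ is the coarsest profile $\psi$ such that $a$ contains $\Lambda(\psi)$.

The first lemma collects moment bounds for a single edge.

**Lemma 1.** *Let $\imath=\imath_{\mathcal P}(X_e)$, $D=D_{\mathcal P}$ and $\alpha_0=1/(4\kappa m^2)$. The following hold for large $n$, with positive constants $c,C_y$ that do not depend on $P$.*

*(a) $\mathbb E[\imath;\,\imath>1]\le3D$.*

*(b) For fixed $y>0$, $\ \log\mathbb E\,\mathrm e^{y\imath/\log n}\le C_y(D/\log n+n^{-2})$.*

*(c) $-\log\mathbb E\,\mathrm e^{-\imath/\log n}\ge cD/\log n-n^{-2}$. If $\imath\le M$ almost surely and $0<\alpha<1$, then $-\log\mathbb E\,\mathrm e^{-\alpha\imath}\ge\alpha(1-\alpha)\mathrm e^{-\alpha M}D$.*

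*(d) $\log\mathbb E\,\mathrm e^{\alpha_0\imath}\le\min(2+3\sqrt n\,D,\ \log n)$.*

*(e) For $z\ge1$, $\ \mathbb E_{P_{\mathcal P}}(\min(L_{\mathcal P},z)-1)^2\le4zD$.*

*Proof.* Appendix A.

The second lemma shows that, for truncated likelihood ratios, the dependence between two alignments costs only a factor $\mathrm e^{O(n)}$.

**Lemma 2.** *Consider at most $n^2$ nonnegative factors $1+\xi_k$, each a function of at most $m$ variables from an independent collection. The factors form two families. Factors of the same family share no variable, and two factors of different families share at most one. Suppose that, for a constant $d$ and every $k$,*
$$\mathbb E\xi_k^2\le n^{-2/3},\qquad \mathbb E\xi_k\ge-d/n,\qquad \mathbb E[\xi_k\mid Z]\le0\ \text{ for each single variable }Z.$$
*Then $\mathbb E\prod_k(1+\xi_k)\le \mathrm e^{O(n)}$, with a constant depending only on $m$ and $d$.*

*Proof.* Join two factors if they share a variable. The resulting graph has maximum degree at most $m$. For a connected set $\mathcal C$ of factors put $w(\mathcal C)=\mathbb E\prod_{k\in\mathcal C}\xi_k$. Expanding the product and factoring each term over its components gives
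$$\mathbb E\prod_k(1+\xi_k)\le\exp\sum_{\mathcal C}|w(\mathcal C)|.$$
If $|\mathcal C|=1$, then $|w|\le d/n$. If $\mathcal C=\{k,k'\}$ with shared variable $Z$, then $w=\mathbb E\big[\mathbb E[\xi_k|Z]\,\mathbb E[\xi_{k'}|Z]\big]$. Both conditional means lie in $[-1,0]$, so again $|w|\le d/n$. If $|\mathcal C|=j\ge3$, then (3) with exponent two gives $|w|\le n^{-j/3}$. There are at most $n^2m^{2j}$ connected sets of size $j$, so the sum is $O(n)$. ∎

The third lemma needs no truncation, but loses a constant factor in the exponent, as the bounds of [1] do.

**Lemma 3.** *Let $\mathcal A'$ be drawn from the posterior given $G$, and let $\psi$ be its agreement profile. Then*

*(a) $\mathbb E\sum_vD_{\psi_v}=O(\log n)$;*

*(b) $\delta^{m^2}\,\mathbb E\,\imath(\psi)\le C\big(H(\mathcal A|G^\delta)+n\big)$ for all $\delta\in(0,1]$ and large $n$, where $C=C(m,\kappa)$.*

*Proof.* Appendix B.

## V. Matching Collections of Graphs

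**Theorem 1.** *Fix $m$ and $\kappa$. For every sequence of edge distributions with at most $n^\kappa$ attributes,*
$$H(\mathcal A|G)=\big(\Psi_n(P)+o(1)\big)\,n\log n.$$

The lower bound is part of Theorem 3. The upper bound is proved in Appendix C, and we outline it here.

We first reveal a set of true links that is cheap to describe, chosen so that a posterior sample finds almost no further true link. These links define a profile $\phi$. It remains to show that the edges then reduce the entropy by the full amount $\imath(\phi)$. For this purpose the edges are divided into thin layers.

Within a layer, edges with a small likelihood ratio are handled by Lemma 2. The other edges are few. Revealing a small number of similar edges makes their locations nearly independent under the posterior, by the pinning argument of [16], [17]. We then split them into boundedly many independent classes, as in the proof of [1, Theorem 3]. There the splitting divides the exponent. Here it raises a quantity of size $\mathrm e^{O(n)}$ to a constant power, which is negligible.

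**Remark 1.** For $m=2$, a profile is described by the set $U$ of uncut vertices. Maximizing $\Phi$ amounts to maximizing $\sum_{e\subset U}\imath_{1|2}(X_e)-|U|\log n$. For sparse binary graphs this is, to first order, the dense subgraph problem of [4].

**Theorem 2.** *Under the assumptions of Theorem 1, suppose that $\Psi_n(P^\delta)\to0$ for some fixed $\delta>0$. Then $P$ is achievable by sampling from the posterior.*

*Proof.* Theorem 1 applied to $P^\delta$ gives $H(\mathcal A|G)\le H(\mathcal A|G^\delta)=o(n\log n)$. Let $\psi$ be the agreement profile of a posterior sample. By Lemma 3(b), and by Theorem 1 applied to $P$,
$$\mathbb E\,r(\psi)\log n\le\mathbb E\,\imath(\psi)+\mathbb E\max_\phi\Phi(\phi)\le o(n\log n).$$
The sample misses at most $r(\psi)$ true tuples. ∎

## VI. Converse Results

The next theorem does not use the earlier results or the bound on the number of attributes.

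**Theorem 3.** *For every $n\ge2$ and every $P$,*
$$H(\mathcal A|G)\ge\Psi_n(P)\,n\log n-(mb_m+\log b_m)\,n.$$
*Consequently, every strategy misses an expected fraction of at least $\Psi_n(P)/(m-1)-O(1/\log n)$ of the true tuples, and achievability requires $\Psi_n(P)\to0$.*

*Proof.* Fix a profile $\phi$, and let $n_{\mathcal P}$ be the size of the class $\{v:\phi_v=\mathcal P\}$. Let $\Gamma$ be the group of vectors $\tau=(\mathrm{id},\tau_2,\dots,\tau_m)$ of permutations which preserve every class, with $\tau_i=\tau_j$ on the class of $\mathcal P$ whenever $i,j$ share a block of $\mathcal P$. Since $k!\ge n^k\mathrm e^{-n}$,
$$|\Gamma|=\prod_{\mathcal P}(n_{\mathcal P}!)^{|\mathcal P|-1}\ge n^{r(\phi)}\mathrm e^{-mb_mn}.$$
The group acts on $X$ by relabeling graph $i$ with $\tau_i$, and preserves the measure $\mathbf P_\phi=\prod_eP_{\phi_e}$. Let $\mathbf P$ be the law of $X$ and $\bar{\mathbf P}$ its average over $\Gamma$. Distinct elements of $\Gamma$ give distinct alignments, so the posterior probability $p^*$ of the true alignment is at most $\mathbf P(X)/(|\Gamma|\,\bar{\mathbf P}(X))$. Hence
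$$\mathbb E\big[p^*\mathrm e^{\Phi(\phi)}\big]\le \mathrm e^{mb_mn}\,\mathbb E\,\frac{\mathbf P_\phi(X)}{\bar{\mathbf P}(X)}\le \mathrm e^{mb_mn}.$$
The last step holds because the ratio is $\Gamma$-invariant, so its mean can be computed under $\bar{\mathbf P}$. Summing over the $b_m^n$ profiles and applying Jensen's inequality proves the first claim. The second follows from Fano's bound $H(\mathcal A|G)\le n\log2+(m-1)\,\mathbb E|\mathcal A\setminus\hat{\mathcal A}|\log n$. ∎

Call $P$ *achievable with a margin* if $P^\delta$ is achievable for some fixed $\delta>0$.

**Corollary 1.** *Under the assumptions of Theorem 1, $P$ is achievable with a margin if and only if $\Psi_n(P^\delta)\to0$ for some fixed $\delta>0$.*

*Proof.* Necessity is Theorem 3. For sufficiency, choose $\delta'$ with $(1-\delta')^2=1-\delta$. The information densities of $(P^{\delta'})^{\delta'}$ and of $P^\delta$ have the same joint law, so Theorem 2 applies to $P^{\delta'}$. ∎

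The *shared information* [13], [14] is $J=\min_{|\mathcal P|\ge2}D_{\mathcal P}/(|\mathcal P|-1)$.

**Corollary 2.** *Under the assumptions of Theorem 1, $P$ is not achievable if $\liminf nJ/\log n<2$. It is achievable if $\liminf nJ/\log n>2$ and $\max_{x,\mathcal P}\imath_{\mathcal P}(x)=o(\log n)$.*

*Proof.* The constant profile $\mathcal P$ has $\mathbb E\Phi=(|\mathcal P|-1)n\log n-\binom n2D_{\mathcal P}$. Theorem 3 then gives the first claim.

For the second, let $M=\max(1,\max_{x,\mathcal P}\imath_{\mathcal P}(x))$ and choose $\delta>0$ with $(1-\delta)^m\liminf nJ/\log n>2$. The likelihood ratio of a marginal is a conditional mean of $L_{\mathcal P}$, so the information densities of $P^\delta$ are at most $M$. Its divergences are at least $(1-\delta)^mD_{\mathcal P}$.

Let $\phi$ maximize $\Phi$ in the erased model. Applying (2) and Lemma 1(c) with $\alpha=(M\log n)^{-1/2}$ gives
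$$\mathbb E\,\imath(\phi)\ge(1-o(1))(1-\delta)^m\,\mathbb E\sum_eD_{\phi_e}-o(n\log n).$$
By (4), $\sum_eD_{\phi_e}\ge\frac{n-1}2\sum_vD_{\phi_v}\ge\frac{n-1}2J\,r(\phi)$. Thus $\Psi_n(P^\delta)\to0$, and Theorem 2 applies. ∎

## VII. Matching Three Graphs with Rare Common Edges

The shared information bound uses only constant profiles. In the following model, the maximizing profile can assign different partitions to different vertices.

Fix $\gamma,\lambda>0$ and let $\rho^2=2\gamma\log n/n$. Let $Z_1$ be a uniform sign. Given $Z_1$, let $Z_2,Z_3$ be independent signs, each equal to $Z_1$ with probability $(1+\rho)/2$. Let $E$ be an independent Bernoulli$(\lambda/n)$ variable. The three attributes are
$$X^1=Z_1,\qquad X^2=(Z_2,E),\qquad X^3=(Z_3,E).$$
Thus graphs 2 and 3 are weakly correlated with graph 1, and they share a sparse random graph of *rare edges*, namely those with $E=1$.

Let $\zeta$ be the smallest solution of $\zeta=\mathrm e^{-\lambda(1-\zeta)}$, and put
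$$c(\lambda)=\zeta-\lambda\zeta^2/2.$$
By [18], the number of components of the graph of rare edges, divided by $n$, tends to $c(\lambda)$ in probability. The same holds for the number of its tree components.

**Theorem 4.** *In this model, $H(\mathcal A|G)/(n\log n)\to(1+c(\lambda)-\gamma)^+$. The model is achievable if $\gamma>1+c(\lambda)$, and is not achievable if $\gamma<1+c(\lambda)$.*

*Proof.* Appendix D.

**Remark 2.** Here $nJ/\log n\to\min(2\gamma,\gamma+\lambda/2)$, so the shared information bound is $\gamma\ge\max(1,2-\lambda/2)$. For $\lambda\le1$ we have $\zeta=1$, and this bound is the threshold. For $\lambda>1$ the threshold is strictly larger. Indeed $c(\lambda)>0$, and
$$c(\lambda)-\Big(1-\frac\lambda2\Big)=(1-\zeta)\Big(\frac{\lambda(1+\zeta)}2-1\Big)>0,$$
because $\lambda=-\log\zeta/(1-\zeta)>2/(1+\zeta)$. At $\lambda=2$, the bound is $1$ and the threshold is about $1.162$.

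## VIII. Conclusion

For a fixed number of correlated Erdős–Rényi graphs with polynomially many attributes, we have determined the equivocation up to $o(n\log n)$, and the achievable region up to an arbitrarily small erasure probability. Shared information gives the threshold when the information densities are bounded above by $o(\log n)$, but not in general. The results do not decide the sequences for which $\Psi_n$ vanishes before erasure but not after it. They also make no claim about computational efficiency.

## Appendix A: Proof of Lemma 1

Since $P_B(x_B)\ge P(x)$, we have $L_{\mathcal P}(x)\le P(x)^{1-m}$. Hence $\mathbb E\,\mathrm e^{\imath/m}\le\sum_xP(x)^{1/m}\le n^{\kappa m}$. With $M_0=2m(\kappa m+4)\log n$, it follows that
$$\mathbb E\big[\mathrm e^{\imath/(2m)};\ \imath>M_0\big]\le n^{-4}.\tag{5}$$
Let $g(z)=\mathrm e^{-z}-1+z$ and $q_0=1-\mathbb E\,\mathrm e^{-\imath}\ge0$. Then $D=\mathbb Eg(\imath)+q_0$ and $g(z)\ge z^2/(2+z^+)$.

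(a) For $z>1$ we have $g(z)\ge z/3$.

(b) Apply $\mathrm e^u\le1+u+u^2\mathrm e^{u^+}$ with $u=y\imath/\log n$. On $\{\imath\le M_0\}$, use $\mathbb E[\imath^2;\imath\le M_0]\le(2+M_0)D$ and $u^+\le yM_0/\log n=O(1)$. On the complement, use (5).

(c) Let $g_\alpha(z)=1-\mathrm e^{-\alpha z}-\alpha(1-\mathrm e^{-z})$. By convexity of the exponential, $g_\alpha'(z)/g'(z)\ge\alpha(1-\alpha)\mathrm e^{-\alpha z^+}$ for $z\ne0$. Integrating from $0$ gives $g_\alpha(z)\ge\alpha(1-\alpha)\mathrm e^{-\alpha z^+}g(z)$. So for every $M\ge0$,
$$-\log\mathbb E\,\mathrm e^{-\alpha\imath}\ge1-\mathbb E\,\mathrm e^{-\alpha\imath}=\mathbb Eg_\alpha(\imath)+\alpha q_0\ge\alpha(1-\alpha)\mathrm e^{-\alpha M}\big(D-\mathbb E[g(\imath);\imath>M]\big).$$
This gives the second claim. For the first, take $M=M_0$ and $\alpha=1/\log n$, and use (5).

(d) Jensen's inequality gives $\mathbb E\,\mathrm e^{2\alpha_0\imath}\le(n^{\kappa m})^{2\alpha_0m}=\sqrt n$, which implies the bound $\log n$. By (a) and the Cauchy–Schwarz inequality, $\mathbb E\,\mathrm e^{\alpha_0\imath}\le \mathrm e+(3D\sqrt n)^{1/2}$, which implies the other bound.

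(e) We have $(\min(L,z)-1)^2\le4z(\sqrt L-1)^2$ for $L\ge 0$, and $\mathbb E_{P_{\mathcal P}}(\sqrt{L_{\mathcal P}}-1)^2\le D$. ∎

## Appendix B: Proof of Lemma 3

For a tuple $o$ of $\mathcal A'$, let $\psi'_o$ partition $[m]$ according to the value of $\pi_i^{-1}(o_i)$. For an edge $t=\{o,o'\}$ put $\psi'_t=\psi'_o\wedge\psi'_{o'}$. The alignments $\mathcal A,\mathcal A'$ are conditionally i.i.d. given $G$. Exchanging them shows that
$$\mathbb E\,\imath(\psi)=\mathbb E\sum_t\imath_{\psi'_t}(G(t)),\qquad \mathbb E\sum_vD_{\psi_v}=\mathbb E\sum_oD_{\psi'_o}.$$

Generate the erasures independently of $(X,\pi,\mathcal A')$. Call a pair *hidden* if all $m$ of its attributes are erased. Each edge of $\mathcal A'$ has all its sources hidden with conditional probability at least $\delta^{m^2}$. Thin these edges with independent coins, to obtain a set $\mathcal F$ that contains each edge with probability exactly $\delta^{m^2}$ given $(X,\pi,\mathcal A')$.

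Apply (1) with $V=(\pi,G^\delta,\text{coins},\mathcal A')$, with $Z$ the values of the hidden pairs, with $Q$ the i.i.d. law $P$, and with
$$f=\prod_{t\in\mathcal F}L_{\psi'_t}(G(t))^{\alpha_0/(2m)}.$$
Given $(\pi,G^\delta,\text{coins})$, the law of $Z$ is $Q$. So the divergence term is at most $H(\mathcal A'|G^\delta)=H(\mathcal A|G^\delta)$. By (3),
$$\mathbb E_Qf\le\prod_{t\in\mathcal F}\Big(\mathbb E_Q\,L_{\psi'_t}(G(t))^{\alpha_0/2}\Big)^{1/m}.$$

Fix $t=\{o,o'\}\in\mathcal F$ and write $\mathcal P=\psi'_t$. Under $Q$, the value $G(t)$ has law $P_{\mathcal Q}$, where $\mathcal Q$ groups the graphs with equal sources and is a coarsening of $\mathcal P$. If $\mathcal Q=\mathcal P$, the factor of $t$ is at most $1$.

Otherwise $\pi_i^{-1}(o_i)=\pi_j^{-1}(o'_j)$ for some $i\ne j$, and each $o$ has at most $m^2$ such partners $o'$. For these edges, write $L_{\mathcal P}=L_{\mathcal Q}\cdot P_{\mathcal Q}/P_{\mathcal P}$. Use the Cauchy–Schwarz inequality and apply Lemma 1(d) to the distribution $P_{\mathcal Q}$, noting that $D(P_{\mathcal Q}\|P_{\mathcal P})=D_{\mathcal P}-D_{\mathcal Q}$. The logarithm of the factor is then at most $\min(2+3\sqrt nD_{\mathcal P},\log n)$. Together with (4), this gives
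$$\frac{\alpha_0\,\delta^{m^2}}{2m}\,\mathbb E\,\imath(\psi)\le H(\mathcal A|G^\delta)+O\Big(\min\Big\{n\log n,\ n+\sqrt n\ \mathbb E\sum_vD_{\psi_v}\Big\}\Big).\tag{6}$$

Taking $\delta=1$ shows that $\mathbb E\,\imath(\psi)\le O(n\log n)$. Now apply (2) with $V=\psi$ and $F_e=-\imath_{\psi_e}/\log n$. By Lemma 1(c), $\mathbb E\sum_eD_{\psi_e}=O(n\log n)$. Since $\sum_eD_{\psi_e}\ge\frac{n-1}2\sum_vD_{\psi_v}$, part (a) follows. Substituting (a) into (6) gives (b). ∎

## Appendix C: Proof of the Upper Bound in Theorem 1

### Step 1: Reduction to bounded information

It suffices to argue along subsequences on which every $nD_{\mathcal P}/\log n$ has a limit in $[0,\infty]$. By (4), the partitions with a finite limit are closed under $\wedge$. Let $\mathcal P_0$ be the finest of them, and let $\Lambda_0$ be the set of links of the constant profile $\mathcal P_0$.

By Lemma 3(a), the agreement profile of a posterior sample is a coarsening of $\mathcal P_0$ at all but $o(n)$ vertices in expectation. The sample and the true tuples of these exceptional vertices determine $\Lambda_0$. Hence $H(\Lambda_0|G)=o(n\log n)$. If $|\mathcal P_0|=1$, we are done.

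Otherwise, given $\Lambda_0$, the graphs in each block of $\mathcal P_0$ merge into one graph with at most $n^{\kappa m}$ attributes. Then $H(\mathcal A|G,\Lambda_0)$ is the equivocation of the merged model, whose profiles form a subset of the original profiles. We may therefore assume that
$$D_{\mathcal P}\le C_0\,\frac{\log n}{n}\qquad\text{for all }\mathcal P.$$

Fix $\epsilon\in(0,1)$. Large integers $K$ and then $R$ will be chosen in Step 7, independently of $n$. Put $\eta=3mK/R$.

### Step 2: Side information

*Links.* For a set $\Lambda'$ of links, let $p(\Lambda')$ be the posterior probability, given $G$, of the alignments that contain it. Let $\phi$ maximize $p(\Lambda(\psi))\,n^{-\epsilon r(\psi)}$ over all profiles $\psi$, and put $\Lambda=\Lambda(\phi)$. Comparison with the finest profile, which has no links, gives
$$-\log p(\Lambda)\le\epsilon mn\log n.\tag{7}$$
Write $\imath_e=\imath_{\phi_e}(X_e)$ and $\bar\imath_e=\max_{\mathcal P}\imath_{\mathcal P}(X_e)\ge0$.

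*Heavy pairs.* Put $\beta_0=\frac14\exp(-3b_mC_0/\epsilon)$. For large $n$, Lemma 1(a) gives
$$\int_{\beta_0}^{1/4}n\Pr(\bar\imath_e>\beta\log n)\,d\beta\le3b_mC_0=\int_{\beta_0}^{1/4}\frac\epsilon\beta\,d\beta.$$
So there is a deterministic $\beta=\beta_n\in[\beta_0,1/4]$ with
$$\Pr(\bar\imath_e>\beta\log n)\le\frac\epsilon{\beta n}\le\frac dn,\qquad d=\frac\epsilon{\beta_0}.\tag{8}$$
Call a pair $e$ *large* if $\bar\imath_e>\beta\log n$, and *heavy* if $\imath_e>\beta\log n$. Heavy pairs are large.

*Rows and layers.* Split $[n]$ into intervals $V_1,\dots,V_K$ whose sizes differ by at most one. For $v\in V_a$ and $b>a$, the *row* $(v,b)$ consists of the pairs joining $v$ to $V_b$. The number $N$ of rows is of order $n$ and at most $Kn$.

Order the rows uniformly at random, independently of $(X,\pi)$. Put $s=\lfloor N/(R^2+R)\rfloor$ and $q=N-R^2s$, so that
$$Rs\le q\le Kn/R+O(1).$$
The first $q$ rows form the *reserve*. The remaining rows form $R^2$ consecutive *layers* of $s$ rows each.

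*Pins.* If the $k$th row contains exactly one heavy pair, let $Y_k$ be the corresponding edge of $\mathcal A$. Otherwise let $Y_k=\emptyset$. Then $H(Y_k)\le3m\log n$. Let $\theta$ be uniform on $\{0,\dots,q-1\}$ and independent of the above. The *pins* are $(\theta,Y_1,\dots,Y_\theta)$.

*Marks.* In each graph $i$, mark the position $\pi_i(v)$ with the partition $\phi_v$, the interval containing $v$, and the layer or reserve to which each row $(v,b)$ belongs. The marks have entropy $O(n)$.

Let $W$ consist of $\Lambda$, the marks and the pins. An alignment contains at most $b_m^n$ of the possible values $\Lambda'$ of $\Lambda$, so $\sum_{\Lambda'}p(\Lambda')\le b_m^n$. Therefore
$$H(W|G)\le-\mathbb E\log p(\Lambda)+\eta n\log n+O(n).\tag{9}$$

The marks identify, in each graph, the entries that come from layer $j$. Let $G_j$ denote these entries, and put $G_*=(G_1,\dots,G_{R^2})$ and $O_j=(W,(G_k)_{k\ne j})$. An alignment compatible with $W$ contains $\Lambda$ and joins only positions with equal marks. There are at most $n^{r(\phi)}$ such alignments. Since $H(\mathcal A|G)\le H(W|G)+H(\mathcal A|W,G_*)$, inequalities (7) and (9) give
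$$H(\mathcal A|G)\le\mathbb E\,r(\phi)\log n-I(\mathcal A;G_*|W)+(\epsilon m+\eta)n\log n+O(n).\tag{10}$$

### Step 3: Separating the layers

Let $X_{(j)}$ be the values of the pairs in layer $j$. Let $\Omega_j$ consist of $\phi$, $\pi$, the row order, $\theta$, and the values of all other pairs. It determines $\mathcal A$ and $O_j$.

The *fresh law* keeps $\Omega_j$ fixed, including $\phi$, and draws $X_{(j)}$ i.i.d. from $P$. The variables $\pi$, $\theta$ and the row order are jointly independent of $X$. Hence the chain rule for divergence gives
$$\mathbb E\,D\big(P_{X_{(j)}|\Omega_j}\,\|\,\text{fresh law}\big)\le H(\phi)\le n\log b_m.\tag{11}$$
The fresh law of $G_j$ is determined by $(\mathcal A,W)$. So (11) and convexity imply $I(G_j;G_{>j}|\mathcal A,W,G_{<j})=O(n)$. It follows that
$$I(\mathcal A;G_*|W)=\sum_jI(\mathcal A;G_j|W,G_{<j})\ge\sum_jI(\mathcal A;G_j|O_j)-O(n).\tag{12}$$

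### Step 4: A posterior sample finds few new links

Draw $\mathcal A'$ from the conditional law of $\mathcal A$ given $(W,G_*)$, using independent randomness. Let $\mathcal J$ be the set of vertices whose true tuple shares with $\mathcal A'$ a link outside $\Lambda$. We claim that
$$\mathbb E|\mathcal J|\le\big(m^2\eta/\epsilon+o(1)\big)n.\tag{13}$$

The expected number of common links outside $\Lambda$ is
$$\mathbb E\sum_{\ell\notin\Lambda}\Pr(\mathcal A\text{ contains }\ell\mid W,G_*)^2.$$
By Jensen's inequality, it does not decrease when $G_*$ is replaced by $G$. Hence $\mathbb E|\mathcal J|\le m^2\,\mathbb E[r(\phi)-r(\psi)]$, where $\psi$ is the agreement profile of a sample $\mathcal A''$ drawn given $(W,G)$.

Let $Q$ be the posterior given $G$, restricted to alignments containing $\Lambda$ and normalized. By the choice of $\phi$,
$$\mathbb E_Q\,n^{\epsilon(r(\phi)-r(\psi))}\le\sum_{\psi}\frac{p(\Lambda(\psi))}{p(\Lambda)}\,n^{\epsilon(r(\phi)-r(\psi))}\le b_m^n.$$
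Apply (1) with $V=(X,\pi,W)$ and $Z=\mathcal A''$. The divergence term equals $I(\mathcal A;W|G)+\mathbb E\log p(\Lambda)$, which is at most $\eta n\log n+O(n)$ by (9). Thus $\epsilon\log n\ \mathbb E[r(\phi)-r(\psi)]\le\eta n\log n+O(n)$, proving (13).

### Step 5: The heavy edges of a layer are nearly independent

Fix $j$ and write $O=O_j$. Let $T$ be the set of nonempty values $Y_k$ over the rows of layer $j$. It is a function of $(\mathcal A,O,G_j)$. Given $\mathcal A$, compare its law with that of a set containing each edge independently with probability $1/n$. This gives $H(T|\mathcal A,O)\le\mathbb E|T|\log n+O(n)$, and hence
$$I(\mathcal A;G_j|O)\ge I(\mathcal A,T;G_j|O)-\mathbb E|T|\log n-O(n).\tag{14}$$

Let $\mu$ be the conditional law of $(\mathcal A,T)$ given $O$. We construct a function $\nu\ge0$, determined by $O$, such that $\sum_t\nu(t)\le s$ and
$$\mathbb E\log\frac{\mu(T)}{\prod_{t\in T}\nu(t)}\le\frac{3ms\log n}R+O(n).\tag{15}$$

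Obtain $O^-$ from $O$ by omitting the pins and no longer distinguishing layer $j$ from the reserve in the marks. Given $O^-$, the $q+s$ variables $Y_k$ of the reserve and of layer $j$ are exchangeable. Let $h(i)$ be the conditional entropy of one of them given $O^-$ and $i$ others. Then $h$ is nonincreasing and $0\le h\le3m\log n$.

Let $\nu_1$ be the common law of the variables of layer $j$, given $O^-$ and the pins. Their joint law given $O$ has expected divergence from $\nu_1^{\otimes s}$ at most
$$\mathbb E\sum_{i<s}\big(h(\theta)-h(\theta+i)\big)+O(n)\le s\,\mathbb E\big[h(\theta)-h(\theta+s)\big]+O(n)\le\frac{s^2h(0)}q+O(n).$$
Here $O(n)$ pays for the omitted marks, and the last step telescopes over $\theta$. Under $\nu_1^{\otimes s}$, the set of nonempty values equals $\tau$ with probability at most $\prod_{t\in\tau}s\nu_1(t)$. Data processing now gives (15) with $\nu=s\nu_1$.

### Step 6: The information in one layer

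Call a tuple *clean* if it shares with $\mathcal A$ no link outside $\Lambda$. Call an edge clean if both of its tuples are clean. For an alignment $a$ compatible with $W$, let $\mathcal K(a)$ be the set of its clean edges in layer $j$. The marks assign a partition $\phi_t$ to each edge $t$. Put
$$L(t)=L_{\phi_t}(G(t)),\qquad \tilde L(t)=\min(L(t),n^\beta),\qquad \hat L(t)=L(t)\,\mathbf 1\{L(t)>n^\beta\}.$$
We use the same notation for pairs $e$, viewed as edges of $\mathcal A$. For $(a,\tau)$ in the support of $\mu$, define
$$f(a,\tau)=\prod_{t\in\mathcal K(a)\setminus\tau}\tilde L(t)\prod_{t\in\mathcal K(a)\cap\tau}n^{1-m\beta}\hat L(t),$$
and, summing over that support,
$$\Xi=\sum_{a,\tau}\mu(a|\tau)\,f(a,\tau)\prod_{t\in\tau}\nu(t).$$

Let $T'$ be computed from $(\mathcal A',O,G_j)$ as $T$ is from $(\mathcal A,O,G_j)$. Apply (1) with $V=(\Omega_j,X_{(j)})$, $Z=(\mathcal A',T')$, $Q=\mu$, and the function $f(a,\tau)\prod_{t\in\tau}\nu(t)/\mu(\tau)$. By (15),
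$$I(\mathcal A,T;G_j|O)\ge\mathbb E\log f(\mathcal A',T')-\mathbb E\log\Xi-\frac{3ms\log n}R-O(n).\tag{16}$$
Let $\mathcal H_j$ be the set of heavy pairs in layer $j$. We now show that
$$\mathbb E\log\Xi\le m\beta\,\mathbb E|\mathcal H_j|\log n+O(n).\tag{17}$$

*Cells.* Work under the fresh law, so that $\phi$, $\mu$, $\nu$ and cleanliness are fixed. A *cell* is a variable $(X_e^i)_{i\in B}$, with $e$ in layer $j$ and $B\in\phi_e$. For a compatible alignment $a$, each edge of $a$ in this layer is a union of cells, and distinct edges use disjoint cells.

The cells of a clean edge have distinct sources. Indeed, its two endpoints lie in different intervals. So if graphs $i$ and $i'$ have the same source, both endpoints carry a true link between $i$ and $i'$. These links lie in $\Lambda$, and hence $i$ and $i'$ belong to the same cell.

*Averaging over the pairs that are not heavy.* Condition on $\mathcal H_j$ and the values of its pairs. Let $\mathbb Q$ fix the cells of these pairs and draw all other cells independently from their marginals $P_B$. By (8), the conditional fresh law has density with respect to $\mathbb Q$ at most
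$$(1-d/n)^{-n^2}\prod_{e\notin\mathcal H_j}\tilde L(e),$$
where the product runs over layer $j$.

Multiply this bound by $f(a,\tau)$, and replace the following factors by their upper bound $n^\beta$:

- the at most $m|\mathcal K(a)\cap\tau|$ factors $\tilde L(e)$ for which $e$ is a source of an edge of $\mathcal K(a)\cap\tau$;
- the at most $m|\mathcal H_j|$ factors $\tilde L(t)$ of $f$ for which $t$ has a source in $\mathcal H_j$.

The remaining factors $\tilde L$ involve no cell of $\mathcal H_j$ or of $\mathcal K(a)\cap\tau$. They satisfy the hypotheses of Lemma 2, with the pairs as one family and the edges of $a$ as the other. Indeed, $L$ has conditional mean $1$ given any one cell, and truncation lowers its mean by at most $d/n$. Also, Lemma 1(e) gives $\mathbb E_{\mathbb Q}(\tilde L-1)^2\le4C_0n^{-3/4}\log n\le n^{-2/3}$ for large $n$.

Put $w(t)=n\,\mathbb E_{\mathbb Q}\hat L(t)$ for clean $t$, and $w(t)=1$ otherwise. We conclude that the conditional fresh mean of $\Xi$ is at most
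$$\mathrm e^{O(n)}\,n^{m\beta|\mathcal H_j|}\sum_{\tau:\,\mu(\tau)>0}\ \prod_{t\in\tau}\nu(t)w(t).\tag{18}$$

*Averaging over the heavy pairs.* Consider only edges that occur in some $\tau$ in (18). Call a set of edges *scattered* if no two of them have a common source. Put
$$S=\sum_{\sigma\text{ scattered}}\ \prod_{t\in\sigma}\nu(t)w(t)\ \ge1.$$
Each $\tau$ consists of edges of one alignment, so each of its members shares a source with at most $m(m-1)$ others. Greedy coloring splits $\tau$ into $m^2$ scattered sets, some possibly empty. Thus the sum in (18) is at most $S^{m^2}$.

The variable $w(t)$ depends only on the values of the sources of $t$. So these variables are independent over a scattered set. Drawing from the fresh law and then from $\mathbb Q$ gives each cell a law bounded by $2P_B$, independently for distinct sources. Hence (8) gives $\mathbb E_{\rm fresh}w(t)\le2^md$ for clean $t$, and
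$$\mathbb E_{\rm fresh}S\le\exp\Big(\sum_t\nu(t)\,\mathbb E_{\rm fresh}w(t)\Big)\le\exp\big((1+2^md)s\big)=\mathrm e^{O(n)}.$$

Both $S$ and $\Xi/(n^{m\beta|\mathcal H_j|}S^{m^2})$ therefore have fresh mean at most $\mathrm e^{O(n)}$, uniformly in $\Omega_j$. By (1) and (11), their logarithms have mean at most $O(n)$ under the actual law. This proves (17).

### Step 7: Summing over the layers

The alignments $\mathcal A,\mathcal A'$ are conditionally i.i.d. given $(W,G_*)$. We may therefore exchange them in $\mathbb E\log f(\mathcal A',T')$. The clean edges then become the pairs of layer $j$ that avoid $\mathcal J$.

Such a pair contributes $\imath_e+(1-m\beta)\log n$ if it lies in $T$. Otherwise it contributes $\imath_e$, unless it is one of several heavy pairs in its row, in which case it contributes $\beta\log n\ge0$. Combining (12), (14), (16) and (17), and using $Rs\le Kn/R$, we get
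$$I(\mathcal A;G_*|W)\ge\mathbb E\,\imath(\phi)-\Delta_1-\Delta_2-\Delta_3-\Delta_4-\eta n\log n-O(n),\tag{19}$$
where the four losses are as follows.

1. $\Delta_1=2m\beta\log n\sum_j\mathbb E|\mathcal H_j|$. By (8), $\Delta_1\le\epsilon mn\log n$.

2. $\Delta_2$ is the expected sum of $\bar\imath_e$ over the large pairs whose row contains another large pair. Independence, Lemma 1(a) and (8) give $\Delta_2\le(3b_mC_0d/K)\,n\log n$ for large $n$.

3. $\Delta_3$ is $\log n$ times the expected number of large pairs meeting $\mathcal J$. The number of large pairs at a vertex has second moment at most $d+d^2$. By the Cauchy–Schwarz inequality, $\Delta_3\le\big((d+d^2)\,n\,\mathbb E|\mathcal J|\big)^{1/2}\log n$.

4. $\Delta_4=\mathbb E\sum_{e\in\mathcal F}\imath_e$, where $\mathcal F$ consists of the pairs that lie inside an interval, lie in the reserve, or meet $\mathcal J$. For large $n$, $\mathbb E|\mathcal F|\le n^2/K+2n^2/R+n\,\mathbb E|\mathcal J|$.

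To bound $\Delta_4$, apply (2) with $V=(\phi,\mathcal J,\text{row order})$, for which $I(V;X)\le n\log(2b_m)$. Take $F_e=\mathbf 1\{e\in\mathcal F\}\,\imath_{\phi_e}/(\epsilon\log n)$. Lemma 1(b) gives
$$\Delta_4\le\Big(\epsilon\log(2b_m)+C'\,\frac{\mathbb E|\mathcal F|}{n^2}\Big)n\log n,$$
where $C'$ depends only on $\epsilon,C_0,m,\kappa$.

The constants $d$ and $C'$ do not depend on $K$ or $R$. Choose $K$ large, and then $R$ large, so that $\eta$ and the bound (13) are as small as needed. Then (10) and (19) give
$$H(\mathcal A|G)\le\mathbb E\,\Phi(\phi)+\epsilon\big(2m+\log(2b_m)+1\big)n\log n$$
for large $n$. Since $\mathbb E\,\Phi(\phi)\le\Psi_n(P)\,n\log n$ and $\epsilon$ was arbitrary, the upper bound follows. ∎

## Appendix D: Proof of Theorem 4

The information density $\imath_{\mathcal P}$ is the sum of a term from the signs and a term from $E$. The first term is $O(\rho)$ in absolute value. We have $I(Z_1;Z_i)=\rho^2/2+O(\rho^4)$ for $i=2,3$, and $I(Z_2;Z_3)=O(\rho^4)$. So, up to $O(\rho^4)$, the mean of the first term is $\gamma\log n/n$ times the number of graphs that $\mathcal P$ separates from graph 1.

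The second term vanishes unless $\mathcal P$ separates graphs 2 and 3. In that case it equals $E\log n$ plus a bounded variable whose mean and variance are $O(1/n)$.

Apart from $E\log n$, the density is thus bounded and has variance $O(\log n/n)$. Apply (2) to its centered version multiplied by $\pm(\log n)^{-1/2}$. This shows that replacing it by its mean changes $\Phi$ by $O(n\sqrt{\log n})$ in expectation, uniformly over profiles.

For a profile $\phi$ and $i=2,3$, let $\mathcal S_i$ be the set of vertices at which graph $i$ is separated from graph 1, and put $s_i=|\mathcal S_i|/n$. Let $\mathcal U\subseteq\mathcal S_2\cup\mathcal S_3$ be the set at which graphs 2 and 3 are separated. Checking the five partitions gives $r(\phi)=|\mathcal S_2\cap\mathcal S_3|+|\mathcal U|$. Let $k(\mathcal U)$ count the rare edges meeting $\mathcal U$, and put $F(z)=z-z^2/2$. Up to the error above,
$$\frac{\Phi(\phi)}{n\log n}=\frac{|\mathcal S_2\cap\mathcal S_3|+|\mathcal U|-k(\mathcal U)}n-\gamma\big(F(s_2)+F(s_3)\big).\tag{20}$$

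*Lower bound.* Assign $1|2|3$ to the vertices in tree components of the graph of rare edges, and $1|23$ to all others. Then (20) tends to $1+c(\lambda)-\gamma$.

*Upper bound.* Let $c_nn$ be the number of components of the graph of rare edges. By considering a spanning tree, each component contributes at most one to $|\mathcal U|-k(\mathcal U)$. Put $a=\min(s_2,s_3)$, $b=\max(s_2,s_3)$ and $u=\min(b,c_n)$. The first term of (20) is at most $a+b$ and at most $a+c_n$, hence at most $a+u$. We claim that
$$a+u\le(1+u)\big(F(a)+F(b)\big).$$
The right side minus the left is concave in $a\in[0,b]$, so it suffices to check the endpoints.

- At $a=0$, we have $(1+u)F(b)\ge(1+u)F(u)\ge u$.
- At $a=b$, the difference equals $(1-b)\big(1-(1+u)(1-b)\big)$, which is nonnegative because $u\le b$.

Since $u\le c_n$ and $F(a)+F(b)\le1$, expression (20) is at most $(1+c_n-\gamma)^+$. Therefore $\Psi_n(P)\to(1+c(\lambda)-\gamma)^+$. Theorems 1 and 3 give the equivocation and the converse.

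*Achievability.* In the model $P^\delta$, write the information density as $\imath_{\mathcal P}\mathbf 1\{\text{no erasure}\}+\imath'_{\mathcal P}$. Then $\mathbb E\,\mathrm e^{-\imath'_{\mathcal P}}\le1$. By (2), the terms $\imath'$ increase $\mathbb E\max\Phi$ by at most $O(n)$. The preceding upper bound applies to the remaining terms, with $\gamma$ and $\lambda$ multiplied by $(1-\delta)^3$. Hence
$$\limsup_n\Psi_n(P^\delta)\le\Big(1+c\big((1-\delta)^3\lambda\big)-(1-\delta)^3\gamma\Big)^+.$$
The function $c$ is continuous. So if $\gamma>1+c(\lambda)$, the right side is zero for small $\delta>0$, and Theorem 2 applies. ∎
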